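# When Does Multicalibration Imply Invariance? Exact Risk Bounds and Transfer Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Liu, Cui and Wu proved that multicalibration with respect to the density ratios of a set of environments is equivalent to invariance across those environments, with a square-root loss in each direction. We determine the optimal bounds in both directions. We then remove the requirement that the grouping functions include the target's density ratio. For any finite bounded class and any continuous loss, in regression or classification, we give an exact dual formula for the worst invariance gap of a multicalibrated predictor. For scalar regression, under a slack condition that we verify in standard invariance models, we solve the problem explicitly. Multicalibration controls a target if and only if a span condition holds at every prediction value. Under two-sided covariate overlap, the worst gap at error $\alpha$ is then $\Theta(\alpha^\theta)$, where $\theta$ is computed from a matrix pencil. With $k\ge2$ training environments the smallest positive exponent is exactly $1/(k-1)$.

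## 1 Introduction

A predictor $f$ is multicalibrated [11] if its residual has no correlation with any member of a class $\mathcal H$ once the prediction is known. Wu, Liu, Cui and Wu [17] let the members of $\mathcal H$ depend on the label:
$$\mathbb E[h(X,Y)(Y-f(X))\mid f(X)]=0\qquad\text{for all }h\in\mathcal H.$$
Their main result links this condition to invariance [2], the requirement that no environment can improve $f$ by post-processing. Suppose that $\mathcal H$ consists of the density ratios between the environments and their mixture. Theorems 3.1 and 3.4 of [17] state that multicalibration error $\alpha$ gives invariance error $2\sqrt\alpha$, and that invariance error $\alpha$ gives multicalibration error $\sqrt{\alpha/D}$. Here $D$ is the smallest environment weight.

These theorems cover a target only when its density ratio is already in $\mathcal H$. Wald et al. [16] observed that calibration also passes to linear combinations of the training environments, and asked how much further it passes. They answered this for linear predictors in Gaussian models. We study arbitrary predictors and arbitrary finite classes $\mathcal H$.

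**Our contributions.**

1. We make the equivalence sharp. The two bounds become $D\alpha/2+\sqrt{(1-D)\alpha+D^2\alpha^2/4}\le\sqrt\alpha$ and $\alpha/D$, and both are attained. They follow from inequalities that are optimal for each law of the density ratio and do not need a finite set of environments.

2. We drop the assumption that $\mathcal H$ contains the density ratio. The best possible risk bound for a given source, target and class equals the value of a dual problem. This holds for vector labels and every continuous loss, a setting left open in [17].

3. We characterize the classes that imply invariance and find their exact rates, under a slack condition. For environments in general position, nothing beyond the linear span of their conditional moments is controlled. In special position the dimension of the controlled family can double, but it cannot grow further. Every rational rate exponent in $[0,1]$ occurs.

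Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Multicalibration and the Transfer Modulus

### 2.1 Settings

Labels lie in a compact convex set $\mathcal Y\subset\mathbb R^d$ of diameter 1. This includes $[0,1]$ and, after rescaling, the probability simplex. All spaces are standard Borel and all maps are Borel. The source is $P_S$, its covariate marginal is $\mu$, and $\mathbb E$ without a subscript refers to $P_S$. A target $P$ is any distribution with $P_X\ll\mu$. The risk of $f:\mathcal X\to\mathcal Y$ is $R_P(f)=\mathbb E_P[\ell(f(X),Y)]$. The loss is $\ell(v,y)=|v-y|^2$ unless stated otherwise.

**Definition 2.1 (Errors and Transfer Modulus).** The multicalibration error, called $K_2$ in [17], and the invariance gap are
$$K(f,h)=\mathbb E\big|\mathbb E[h(X,Y)(Y-f(X))\mid f(X)]\big|^2,\qquad I_P(f)=R_P(f)-\inf_{g:\mathcal Y\to\mathcal Y}R_P(g\circ f).$$
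A predictor is $\alpha$-multicalibrated if $K(f,h)\le\alpha$ for all $h\in\mathcal H$. The *transfer modulus* is
$$\omega(\alpha)=\sup\{I_P(f): f\text{ is }\alpha\text{-multicalibrated}\},$$
with $\sup\emptyset=0$. We say that $\mathcal H$ *controls* $P$ if $\omega(\alpha)\to0$ as $\alpha\downarrow0$.

As in [17], a representation $\Phi$ elicits an $\alpha$-invariant predictor $g^*\circ\Phi$ across environments $(P_e)$ if $R_{P_e}(g^*\circ\Phi)\le\inf_gR_{P_e}(g\circ\Phi)+\alpha$ for every $e$.

### 2.2 Residuals and Randomized Predictors

To each grouping function and each target we attach a *moment pair* of functions of $x$:
$$(a_h,b_h)=\big(\mathbb E[hY\mid X],\ \mathbb E[h\mid X]\big),\qquad (a_P,b_P)=\Big(\tfrac{dP_X}{d\mu}\,\mathbb E_P[Y\mid X],\ \tfrac{dP_X}{d\mu}\Big).$$
The *residuals* at the value $v$ are $r_h(v)=a_h-vb_h$ and $r_P(v)=a_P-vb_P$. They coincide when $h=dP/dP_S$.

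A *randomized predictor* is a finite list $\pi=(\pi_s,v_s)$ with $v_s\in\mathcal Y$, $\pi_s:\mathcal X\to[0,1]$ and $\sum_s\pi_s=1$. The values $v_s$ may repeat. Omitting terms of zero mass, we put
$$K(\pi,h)=\sum_s\frac{|\mathbb E[\pi_s\,r_h(v_s)]|^2}{\mathbb E[\pi_s]}.$$
Randomized predictors are auxiliary. The supremum defining $\omega$ is over deterministic predictors.

## 3 Exact Bounds between Multicalibration and Invariance

### 3.1 Classes That Contain the Density Ratios

**Theorem 3.1 (Optimal Two-Sided Bound).** Let $P\ll P_S$ and $h=dP/dP_S$. With $q$ ranging over functions $\mathcal X\times\mathcal Y\to[0,1]$, put
$$S(t)=\sup\{\mathbb E[q]:\mathbb E[hq]\le t\},\qquad T(t)=\sup\{\mathbb E[h^2q]:\mathbb E[hq]\le t\}.$$
Every predictor $f$ with $I_P(f)=t$ satisfies
$$t^2/S(t)\ \le\ K(f,h)\ \le\ T(t),$$
where $0/0=0$. The functions $S$ and $T$ depend only on the law of $h$. For each such law and each $t\in(0,1]$, there are instances that attain the lower bound and instances that approach the upper bound.

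Since $S\le1$, we always have $I_P\le\sqrt K$. If $\beta\le h\le B$, the equivalence is linear: $\beta I_P\le K\le BI_P$. If only $\mathbb E[h^p]\le M$ for some $p>2$, Hölder's inequality under $P$ gives $K\le M^{1/(p-1)}I_P^{(p-2)/(p-1)}$. The converse direction therefore extends to infinite families of targets with unbounded ratios.

**Theorem 3.2 (Sharp Equivalence of Multicalibration and Invariance).** Let $P_S=\sum_eP_S(e)P_e$ with $D=\min_eP_S(e)>0$. Let $\mathcal H=\{dP_e/dP_S\}$ and $\alpha\in[0,1]$.

1. If $g^*$ is injective and $g^*\circ\Phi$ is $\alpha$-multicalibrated, then $\Phi$ elicits a $\gamma_D(\alpha)$-invariant predictor $g^*\circ\Phi$, where
$$\gamma_D(\alpha)=\tfrac12D\alpha+\sqrt{(1-D)\alpha+\tfrac14D^2\alpha^2}\ \le\ \sqrt\alpha .$$
2. If $\Phi$ elicits an $\alpha$-invariant predictor $g^*\circ\Phi$, then this predictor is $(\alpha/D)$-multicalibrated.

Both bounds are attained for all $D\le1/2$ and all $\alpha$. Neither can be lowered by restricting to absolutely continuous distributions.

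**Remark 3.3.** The second bound is the square of the bound $\sqrt{\alpha/D}$ stated in [17], so it is stronger for $\alpha<D$. For $\alpha>D$, sharpness shows that the stated bound cannot hold. Its proof uses a bound on $h$ where a bound on $h^2$ is needed, and after correction it gives $\sqrt\alpha/D$.

### 3.2 Arbitrary Classes and Losses

Now let $\ell:\mathcal Y^2\to[0,1]$ be any continuous loss, and assume no relation between $\mathcal H$ and $P$. The gain on the target from replacing $v$ by $u$ at $x$ is
$$\Delta(v,u)(x)=b_P(x)\,\mathbb E_P[\ell(v,Y)-\ell(u,Y)\mid X=x].$$

**Definition 3.4 (Certificate).** A certificate consists of finitely many $h_j\in\mathcal H$, weights $\nu_j\ge0$, bounded functions $\eta_j:\mathcal Y^2\to\mathbb R^d$, and $\phi\in L^1(\mu)$. Outside one $\mu$-null set, they must satisfy
$$\Delta(v,u)\le\phi+\sum_j\nu_j\Big(2\langle\eta_j(v,u),r_{h_j}(v)\rangle-|\eta_j(v,u)|^2\Big)\qquad\text{for all }v,u\in\mathcal Y.\tag{1}$$

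**Theorem 3.5 (Exact Risk Bound under Concept Shift).** Let $\mu$ be atomless. Let $\mathcal H$ be uniformly bounded and totally bounded in $L^2(P_S)$, as is any finite bounded class. For every $\alpha>\alpha_0:=\inf_f\sup_{h\in\mathcal H}K(f,h)$,
$$\omega(\alpha)=\inf_{\text{certificates}}\Big\{\mathbb E[\phi]+\alpha\sum_j\nu_j\Big\}.$$
In particular, if $\alpha_0=0$, then $\mathcal H$ controls $P$ if and only if for every $\epsilon>0$ some certificate has $\mathbb E[\phi]\le\epsilon$.

**Remark 3.6.** (1) No predictor is $\alpha$-multicalibrated for $\alpha<\alpha_0$, so only one feasible value of $\alpha$ is excluded. (2) The risk bound of [17] corresponds to a single certificate. For squared loss and $h_1=dP/dP_S$, take $\eta_1=(u-v)/\nu_1$ and $\phi=1/\nu_1$. The choice $\nu_1=\alpha^{-1/2}$ gives $2\sqrt\alpha$.

## 4 Structure of Grouping Function Classes That Imply Invariance

We now determine the order of $\omega$ explicitly. In this section $\mathcal Y=[0,1]$, the loss is squared, $\mu$ is atomless, $\mathcal H=\{h_1,\dots,h_k\}$ is bounded, and $b_P$ is bounded. We write $a_j,b_j,r_j$ for the quantities attached to $h_j$. Constants may depend on $P_S$, $P$ and $\mathcal H$.

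### 4.1 Residual Spaces and the Transfer Exponent

The *residual space* at $v$ is
$$\mathcal R(v)=\operatorname{span}\{r_1(v),\dots,r_k(v)\}\subset L^\infty(\mu).$$
Call $v\in[0,1]$ *exceptional* if $\dim\mathcal R(v)$ is less than its maximum over $v$. There are at most $k$ exceptional values.

Let the row $\psi=(\psi_1,\dots,\psi_N)$ be a basis of the span of all $a_j,b_j,a_P,b_P$. Write
$$(r_1(v),\dots,r_k(v))=\psi M(v),\qquad r_P(v)=\psi\rho(v).$$
The entries of $M$ and $\rho$ are polynomials of degree at most 1. The Smith normal form [10] provides polynomial matrices $U,V$, with polynomial inverses, such that $\Lambda=UMV$ is diagonal. Its nonzero entries are $d_1,\dots,d_r$, and their product is the greatest common divisor of the $r\times r$ minors of $M$. Put $d_i=0$ for $r<i\le N$, and put $q=U\rho$.

**Definition 4.1 (Transfer Exponent).** Let $\operatorname{ord}_c$ denote the order of vanishing at $c$, with $\operatorname{ord}_c0=\infty$. Define
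$$\theta=\min\Big(\{1\}\cup\Big\{\frac{\operatorname{ord}_cq_i}{\operatorname{ord}_cd_i}:\ c\in[0,1],\ d_i(c)=0,\ q_i\not\equiv0\Big\}\Big).$$

Lemma B.3 shows that $\theta$ does not depend on the choices made. A lower bound on $\omega$ needs a supply of multicalibrated predictors, since a joint class may admit none.

**Assumption 4.2 (Slack).** There are $\kappa>0$ and a compact interval $J\subset[0,1]$ of positive length that contains all exceptional values, with the following property. For each $v\in J$ and $\delta>0$, some randomized predictor has $\max_jK(\pi,h_j)\le\delta$, $v_1=v$ and $\pi_1\ge\kappa$ almost everywhere.

**Theorem 4.3 (Criterion and Exact Rate).**

1. The exponent has the form $\theta=i/n$ with integers $0\le i\le n\le k$. It is positive if and only if
$$r_P(v)\in\mathcal R(v)\qquad\text{for every }v\in[0,1].\tag{2}$$
2. If (2) holds, then $\omega(\alpha)=O(\alpha^{\theta/2})$. If also $b_P$ is bounded away from zero, then $\omega(\alpha)=O(\alpha^\theta)$.
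3. Under Assumption 4.2, $\omega(\alpha)=\Omega(\alpha^\theta)$ as $\alpha\downarrow0$.

Thus, under Assumption 4.2, $\mathcal H$ controls $P$ if and only if (2) holds, and $\omega(\alpha)=\Theta(\alpha^\theta)$ whenever $b_P$ is bounded away from zero.

Condition (2) is weaker than membership of the density ratio in $\operatorname{span}\mathcal H$. It involves only two conditional moments, and the coefficients may vary with $v$. It also identifies the classes for which the equivalence itself holds.

**Corollary 4.4 (Criterion for Equivalence).** Let $P_S$ be a mixture of finitely many environments with positive weights. Suppose that $\mathcal H$ and the class of density ratios both satisfy Assumption 4.2. The following are equivalent.

1. For every sequence of predictors, $\max_jK(f_n,h_j)\to0$ if and only if $\max_eI_{P_e}(f_n)\to0$.
2. $\mathcal R(v)=\operatorname{span}_e\{r_{P_e}(v)\}$ for every $v\in[0,1]$.

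### 4.2 Grouping Functions from Environments

Let $h_1,\dots,h_k$, with $k\ge2$, be the density ratios of environments whose mixture, with positive weights, is $P_S$. We first verify slack in the usual model of invariant prediction.

**Proposition 4.5 (Slack from an Invariant Representation).** Suppose that $\mathbb E_{P_j}[Y\mid\Phi]=m(\Phi)$ for all $j$. Call $v$ *unseparated* if no nonzero $w\in\operatorname{span}_j\{\mathbb E[h_j\mid\Phi]\}$ satisfies $w\cdot(m-v)\ge0$ almost surely. The unseparated values form an open set. Assumption 4.2 holds with any compact interval $J\subset[0,1]$ of positive length that lies in this set and contains the exceptional values.

If there are no exceptional values, a single unseparated value in $[0,1]$ is enough. If the environments share the law of $\Phi$, every $v$ strictly between the essential infimum and supremum of $m$ is unseparated.

**Corollary 4.6 (Extrapolation from $k$ Environments).**

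1. If $a_1,b_1,\dots,a_k,b_k$ are linearly independent, there are no exceptional values. In this case $\theta=1$ when $(a_P,b_P)\in\operatorname{span}_j\{(a_j,b_j)\}$, and $\theta=0$ otherwise.
2. Suppose that the environments share their covariate marginal, and let $\mathcal U=\operatorname{span}_j\{a_j-a_1\}$. Then $\theta=1$ for every target with $a_P-a_1\in\mathcal U$ and $b_P-1\in\mathcal U$.
3. Under Assumption 4.2, the moment pairs of the controlled targets lie in an affine space of dimension at most $2k-2$. Every positive exponent is at least $1/(k-1)$.

Under slack, part 1 is a converse to the observation of [16]. Part 2 shows that training on pure concept shifts also protects against certain shifts of the covariates. Both limits in part 3 are reached.

**Theorem 4.7 (All Exponents Occur).** Let $n\ge1$ and $0\le i\le n$ be integers. There are $k=n+1$ equally weighted environments and a target on $[0,1]^2\times[0,1]$ such that Assumption 4.2 holds and
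$$\omega(\alpha)=\Theta(\alpha^{i/n}).$$
All these distributions have smooth positive densities, density ratios in $[1/2,3/2]$, and the same law of $(X_1,Y)$. When $i=0$, we nevertheless have $\omega(0)=0$.

There are also $k$ such environments whose controlled moment pairs have affine dimension $2k-2$.

The case $i=0$ separates exact from approximate multicalibration. Every exactly multicalibrated predictor is exactly invariant on that target, yet any positive tolerance permits a gap of constant size.

## 5 Conclusion

We have found the optimal form of the equivalence between multicalibration and invariance, and extended its risk bound to arbitrary finite classes and continuous losses. In regression under slack, the residual spaces decide which targets are controlled, and the associated pencil gives the rate. An equally explicit description for vector labels remains open.

## References

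1. I. Arieli, Y. Babichenko, F. Sandomirskiy. Feasible conditional belief distributions. arXiv:2307.07672.
2. M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893.
3. J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. When does optimizing a proper loss yield calibration? NeurIPS, 2023.
4. M. DeGroot, S. Fienberg. The comparison and evaluation of forecasters. The Statistician, 1983.
5. S. Dughmi, R. Niazadeh, A. Psomas, S. M. Weinberg. Persuasion and incentives through the lens of duality. arXiv:1909.10584.
6. A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. Pacific J. Math., 1951.
7. P. Dworczak, A. Kolotilin. The persuasion duality. arXiv:1910.11392.
8. Y. Feng, W. Tang. Persuasive calibration. arXiv:2504.03211.
9. I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, J. Sorrell. Multicalibration as boosting for regression. ICML, 2023.
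10. I. Gohberg, P. Lancaster, L. Rodman. *Matrix Polynomials*, Chapter S1. Academic Press, 1982.
11. Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
12. M. Kim, C. Kern, S. Goldwasser, F. Kreuter, O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. PNAS, 2022.
13. D. Luenberger. *Optimization by Vector Space Methods*, Section 8.3. Wiley, 1969.
14. E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.
15. M. Sion. On general minimax theorems. Pacific J. Math., 1958.
16. Y. Wald, A. Feder, D. Greenfeld, U. Shalit. On calibration and out-of-domain generalization. NeurIPS, 2021.
17. J. Wu, J. Liu, P. Cui, Z. S. Wu. Bridging multicalibration and out-of-distribution generalization beyond covariate shift. NeurIPS, 2024. Statements are cited from the June 2024 preprint, arXiv:2406.00661.
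18. H. Ye, H. Li. Multicalibration boosting: theory, convergence, and transferability. arXiv:2605.24364.

## A Related Work

**Multicalibration.** Kim et al. [12] showed that multicalibration against density ratios transfers under covariate shift. Ye and Li [18] give more general transfer guarantees in that setting. Globus-Harris et al. [9] characterize when covariate-based classes force Bayes optimality. Joint grouping functions, and the change of measure behind Lemma B.1, are from [17]. Theorem 4.2 of that paper fixes one predictor and relates its grouping functions to the targets on which it is invariant. We fix the class and consider all multicalibrated predictors at once. For squared loss, the equality of post-processing gain and squared calibration error is classical [4], and [3] gives a smooth analogue.

**Out-of-distribution generalization.** Wald et al. [16] relate exact invariance to calibration in every environment. Rosenfeld et al. [14] show that nonlinear invariant risk minimization can fail on distant targets. The lower bounds in Theorem 4.7 hold even though all density ratios lie in $[1/2,3/2]$.

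**Duality.** The proof of Theorem 3.5 adapts the Lagrangian and minimax arguments used in Bayesian persuasion [1, 5, 7]. Feng and Tang [8] treat approximately calibrated predictors on a single distribution as signaling schemes. Lemma B.3 is an inequality of Łojasiewicz type, with an exponent that we compute directly.

## B Theory

### B.1 Multicalibration and the Transfer Modulus

**Lemma B.1.** Let $w=\mathbb E[b_P\mid f]$ and $c=\mathbb E_P[Y\mid f]-f$, where $c$ is chosen as a function of $f$ with $|c|\le1$ everywhere. Then
$$I_P(f)=\mathbb E[w|c|^2],\qquad \mathbb E[a_P-fb_P\mid f]=wc.$$
If $h=dP/dP_S$ exists, then $w=\mathbb E[h\mid f]$ and $K(f,h)=\mathbb E[w^2|c|^2]$.

*Proof.* The best post-processing is $\mathbb E_P[Y\mid f]$, so $I_P(f)=\mathbb E_P|c|^2=\mathbb E[w|c|^2]$. For every bounded scalar function $\eta$,
$$\mathbb E[\eta(f)(a_P-fb_P)]=\mathbb E_P[\eta(f)(Y-f)]=\mathbb E[\eta(f)wc].$$
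This gives the second identity. The last claim follows from $(a_h,b_h)=(a_P,b_P)$. ∎

**Lemma B.2 (Purification).** Let $\mu$ be atomless, let $\pi$ be a randomized predictor, and fix finitely many integrable functions $\varphi$ on $\mathcal X$ and bounded grouping functions $h_j$. There is a partition $(A_s)$ with $\mathbb E[1_{A_s}\varphi]=\mathbb E[\pi_s\varphi]$ for all $s$ and all listed $\varphi$. There are also predictors $f_n$ that take pairwise distinct values $v_{s,n}\to v_s$ on the sets $A_s$, with $K(f_n,h_j)\to K(\pi,h_j)$.

*Proof.* The existence of such a partition for any finite list of integrable functions is the theorem of Dvoretzky, Wald and Wolfowitz [6]. Add to the list the constant 1 and all coordinates of the pairs $(a_{h_j},b_{h_j})$. Since $\mathcal Y$ has no isolated points, we can choose distinct $v_{s,n}\to v_s$. Then
$$K(f_n,h_j)=\sum_s\frac{|\mathbb E[\pi_sr_{h_j}(v_{s,n})]|^2}{\mathbb E[\pi_s]}\longrightarrow K(\pi,h_j).\qquad∎$$

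### B.2 Exact Bounds between Multicalibration and Invariance

**Proof of Theorem 3.1.** Use Lemma B.1 and take $q=|c|^2$, which is a function of $f$. Then $t=\mathbb E[wq]=\mathbb E[hq]$ and $K=\mathbb E[w^2q]$. The Cauchy–Schwarz inequality gives $t^2\le\mathbb E[q]\,K\le S(t)K$. Conditional Jensen gives $K\le\mathbb E[h^2q]\le T(t)$. Replacing any $q$ by $\mathbb E[q\mid h]$ shows that $S$ and $T$ depend only on the law of $h$.

For sharpness, let $X$ be uniform on $(0,1)$, let $Y\equiv1\in[0,1]$, and let $h(x)$ be the nondecreasing quantile function of the given law.

Let $s$ be the largest number with $\int_0^sh=t$. If $\int q=\sigma$, then $\int hq\ge\int_0^\sigma h$. Hence $S(t)=s$. The predictor $f=1_{\{x>s\}}$ has $I_P(f)=t$ and $K(f,h)=t^2/s$.

Next let $A=(s',1)$ satisfy $\int_Ah=t$. Choose $\lambda\ge0$ with $h\ge\lambda$ on $A$ and $h\le\lambda$ off $A$. Every feasible $q$ satisfies
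$$\int h^2(q-1_A)\le\lambda\int h(q-1_A)\le0,$$
so $T(t)=\int_Ah^2$. Let $f(x)=\epsilon x$ on $A$ and $f=1$ elsewhere. As $\epsilon\downarrow0$,
$$I_P(f)=\int_Ah\,(1-\epsilon x)^2\to t,\qquad K(f,h)=\int_Ah^2(1-\epsilon x)^2\to T(t).\qquad∎$$

**Proof of Theorem 3.2.** Each ratio satisfies $h\le1/D$, so $T(t)\le t/D$. Also
$$1-\mathbb E[hq]=\mathbb E[h(1-q)]\le(1-\mathbb E[q])/D,$$
so $S(t)\le1-D+Dt$.

Put $f=g^*\circ\Phi$. Every function of $f$ is a function of $\Phi$, so $\alpha$-invariance gives $I_{P_e}(f)\le\alpha$. Statement 2 now follows from Theorem 3.1.

If $g^*$ is injective, it has a Borel image and a Borel inverse. Functions of $\Phi$ and functions of $f$ then coincide. For $t=I_{P_e}(f)$, Theorem 3.1 gives $t^2\le\alpha(1-D+Dt)$, which means $t\le\gamma_D(\alpha)$. Since $\gamma_D(\alpha)\le\gamma_D(1)=1$, the same quadratic gives $\gamma_D(\alpha)^2\le\alpha$.

For sharpness, take disjoint intervals $A_1,A_2,A_3$ and let $t=\gamma_D(\alpha)$. Under $P_1$, the covariate is uniform on $A_1$ with probability $t$ and uniform on $A_2$ otherwise. Under $P_2$ it is uniform on $A_3$. The weights are $D$ and $1-D$, and $\Phi=f$.

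- Let $(f,Y)$ equal $(0,1)$, $(1,1)$ and $(0,0)$ on $A_1$, $A_2$ and $A_3$. Then $I_{P_1}(f)=t$ and $K(f,h_1)=t^2/(1-D+Dt)=\alpha$.
- Let $(f,Y)$ equal $(0,\sqrt\alpha)$ on $A_1\cup A_2$ and $(1,1)$ on $A_3$. Then $I_{P_1}(f)=\alpha$ and $K(f,h_1)=\alpha/D$.

In both cases $I_{P_2}(f)=K(f,h_2)=0$.

To obtain densities, replace $Y$ by $(1-\epsilon)Y+\epsilon Z$ with $Z$ independent and uniform on $[0,1]$. Replace $f$ by $(1-\epsilon)f+\epsilon/2$. By Lemma B.1, every error is multiplied by $(1-\epsilon)^2$. ∎

**Proof of Theorem 3.5.**

*Every certificate bounds $\omega$.* Substitute $v=f(x)$ and $u=g(f(x))$ in (1) and integrate. The left side becomes $R_P(f)-R_P(g\circ f)$. Each $\eta_j$ is now a function of $f$. Conditioning on $f$ and using $2\langle\eta,z\rangle-|\eta|^2\le|z|^2$ bounds the right side by $\mathbb E[\phi]+\sum_j\nu_jK(f,h_j)$.

*Discretization.* For the other inequality, let $|h|\le B$ on $\mathcal H$, and let $\varpi$ be a modulus of continuity of $\ell$. Choose $f_0$ with $\alpha_1:=\sup_hK(f_0,h)<\alpha$. Take $0<\delta<\sqrt\alpha/2$ so small that $\alpha':=(\sqrt\alpha-2\delta)^2$ satisfies
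$$\alpha'-(\sqrt{\alpha_1}+B\delta)^2\ge(\alpha-\alpha_1)/2.\tag{3}$$
Let $h_1,\dots,h_k\in\mathcal H$ be a $\delta$-net in $L^2(P_S)$, and let $G\subset\mathcal Y$ be a finite $\delta$-net. Let $\Pi$ be the set of randomized predictors indexed by $s=(v_s,u_s)\in G^2$. It is convex and weak-* compact in $L^\infty(\mu)^{G^2}$. Define
$$L(\pi)=\sum_s\mathbb E[\pi_s\Delta(v_s,u_s)].$$
Each $K(\cdot,h_j)$ is convex on $\Pi$, because
$$K(\pi,h_j)=\max_{|\eta_{js}|\le B}\ \sum_s\mathbb E\Big[\pi_s\big(2\langle\eta_{js},r_{h_j}(v_s)\rangle-|\eta_{js}|^2\big)\Big].\tag{4}$$

*The discrete value is at most $\omega(\alpha)$.* Suppose that $K(\pi,h_j)\le\alpha'$ for all $j$. Apply Lemma B.2 with the functions $\Delta(v_s,u_s)$ in the list. For any $f$,
$$|K(f,h)^{1/2}-K(f,h')^{1/2}|\le\|h-h'\|_2.$$
Hence $f_n$ is $\alpha$-multicalibrated for all of $\mathcal H$ when $n$ is large. The gain of the post-processing $v_{s,n}\mapsto u_s$ tends to $L(\pi)$, by continuity of $\ell$. So $L(\pi)\le\omega(\alpha)$.

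*Bounded multipliers.* Round $f_0$ to $G$ and set $u_s=v_s$. This gives $\pi^0\in\Pi$ with $L(\pi^0)=0$. Conditional Jensen and the triangle inequality give $K(\pi^0,h_j)^{1/2}\le\sqrt{\alpha_1}+B\delta$.

A concave program with a finite value, finitely many convex constraints and a strictly feasible point has Lagrange multipliers [13]. Thus there are $\nu_j\ge0$ with
$$\sup_{\pi\in\Pi}\Big\{L(\pi)-\sum_j\nu_jK(\pi,h_j)\Big\}+\alpha'\sum_j\nu_j\le\omega(\alpha)\le1.\tag{5}$$
Evaluating at $\pi^0$ and using (3) gives $\sum_j\nu_j\le2/(\alpha-\alpha_1)$, uniformly in $\delta$.

*Minimax.* By (4), the expression in braces equals $\min_\eta\sum_s\mathbb E[\pi_sF_s(\eta)]$, where
$$F_s(\eta)=\Delta(v_s,u_s)-\sum_j\nu_j\big(2\langle\eta_{js},r_{h_j}(v_s)\rangle-|\eta_{js}|^2\big).$$
This objective is affine and weak-* continuous in $\pi$, and convex and continuous in $\eta$. Both domains are compact and convex, so the minimax theorem [15] exchanges the two optimizations. For fixed $\eta$, the supremum over $\pi$ is $\mathbb E[\max_sF_s(\eta)]$. By (5), there is therefore an $\eta$ for which $\phi_0=\max_sF_s(\eta)$ satisfies
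$$\mathbb E[\phi_0]+\alpha'\sum_j\nu_j\le\omega(\alpha).$$

*Extension.* Extend $\eta_j$ to $\mathcal Y^2$ by rounding both arguments to $G$. Then (1) holds with
$$\phi=\phi_0+2\varpi(\delta)b_P+2B^2\delta\sum_j\nu_j.$$
The value of this certificate is at most
$$\omega(\alpha)+2\varpi(\delta)+\frac{2(2B^2\delta+\alpha-\alpha')}{\alpha-\alpha_1},$$
which tends to $\omega(\alpha)$ as $\delta\downarrow0$. The last assertion of the theorem follows by letting $\alpha\downarrow0$ in the formula. ∎

### B.3 Structure of Grouping Function Classes

In the next two results, $(a_P,b_P)$ may be replaced by any nonzero pair $(a,b)$ of bounded functions. The objects $\psi,\rho,q,\theta$ are defined as before.

**Lemma B.3.**

1. We have $\theta>0$ if and only if $a-vb\in\mathcal R(v)$ for all $v\in[0,1]$.
2. If $\theta>0$, then $|\xi\rho(v)|\le C|\xi M(v)|^\theta$, uniformly over $v\in[0,1]$ and row vectors $\xi$ in any fixed bounded set.
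3. Let $J\subset[0,1]$ be a compact interval of positive length that contains the exceptional values. There is $C$ such that, for every small $\epsilon>0$, some $v\in J$ and some $\xi$ satisfy
$$|\xi|\le C,\qquad|\xi M(v)|\le C\epsilon,\qquad|\xi\rho(v)|\ge\epsilon^\theta/C.$$

Consequently $\theta$ is the largest exponent for which the inequality in part 2 holds, and it is independent of $\psi$, $U$ and $V$.

*Proof.* (1) The vector $\rho(v)$ lies in the range of $M(v)$ exactly when $q_i(v)=0$ for every $i$ with $d_i(v)=0$. This holds on all of $[0,1]$ exactly when no ratio in Definition 4.1 is zero.

(2) Put $\zeta=\xi U(v)^{-1}$, which is bounded. Then $\xi\rho=\sum_i\zeta_iq_i$. Since $\zeta\Lambda=\xi MV$, we have $|\zeta_id_i|\le C|\xi M|$.

If $q_i\not\equiv0$, then $d_i\not\equiv0$, and $\operatorname{ord}_cq_i\ge\theta\operatorname{ord}_cd_i$ at every root $c\in[0,1]$ of $d_i$. Hence $|q_i|\le C|d_i|^\theta$ on $[0,1]$ for all $i$. It follows that $|\zeta_iq_i|\le C|\zeta_i|^{1-\theta}|\zeta_id_i|^\theta$. Summing over $i$ proves the claim.

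(3) If $\theta=1$, fix $v\in J$ with $\rho(v)\ne0$ and take $\xi=\epsilon\rho(v)^\top$.

Otherwise let $(i,c)$ attain the minimum in Definition 4.1, and let $\xi$ be row $i$ of $U(v)$. Then $|\xi M(v)|\le C|d_i(v)|$ and $\xi\rho(v)=q_i(v)$. If $d_i\equiv0$, then $\theta=0$, and we fix any $v\in J$ with $q_i(v)\ne0$. If $d_i\not\equiv0$, then $c$ is exceptional and lies in $J$. Choose $v\in J$ with $|v-c|=\epsilon^{1/\operatorname{ord}_cd_i}$. Then $|d_i(v)|=\Theta(\epsilon)$ and $|q_i(v)|=\Theta(\epsilon^\theta)$. ∎

**Proposition B.4.** Let $K_*(f)=\mathbb E\big[(\mathbb E[a-fb\mid f])^2\big]$. If $\theta>0$, every $\alpha$-multicalibrated $f$ has $K_*(f)\le C\alpha^\theta$. Under Assumption 4.2, for any $\theta$ and every small $\alpha>0$, some $\alpha$-multicalibrated $f$ has $K_*(f)\ge\alpha^\theta/C$.

*Proof.* For the upper bound, let $\xi=\mathbb E[\psi\mid f]$, which is bounded independently of $f$. Then
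$$\mathbb E|\xi M(f)|^2=\sum_jK(f,h_j)\le k\alpha,\qquad K_*(f)=\mathbb E|\xi\rho(f)|^2.$$
Lemma B.3(2) and Jensen's inequality give $K_*(f)\le C(k\alpha)^\theta$.

For the lower bound, take $v$ and $\xi$ from Lemma B.3(3). The Gram matrix $\Gamma=\mathbb E[\psi^\top\psi]$ is invertible, and $\chi=\psi\Gamma^{-1}\xi^\top$ satisfies $\mathbb E[\chi\psi]=\xi$. There is $\tau>0$, independent of $\epsilon$, with $\tau\|\chi\|_\infty\le\kappa/4$.

Take $\pi$ from Assumption 4.2 for this $v$, with $\delta=\epsilon^2$. Form $\pi'$ by splitting its first component into two components, both with value $v$:
$$\pi_\pm=\pi_1/2\pm\tau\chi\ \ge\ \kappa/4.$$
We have $|\mathbb E[\pi_1r_j(v)]|\le\epsilon$ and $|\mathbb E[\chi r_j(v)]|\le|\xi M(v)|\le C\epsilon$. Therefore
$$K(\pi',h_j)\le\epsilon^2+\frac8\kappa\Big(\frac\epsilon2+C\tau\epsilon\Big)^2=:C'\epsilon^2.$$
The two numbers $\mathbb E[\pi_\pm(a-vb)]$ differ by $2\tau\xi\rho(v)$. So one of them has absolute value at least $\tau\epsilon^\theta/C$.

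Apply Lemma B.2 with $a$ and $b$ in the list. It gives a deterministic predictor $f$ with $\max_jK(f,h_j)\le2C'\epsilon^2$, and a level set $A$ with $|\mathbb E[1_A(a-fb)]|\ge\tau\epsilon^\theta/(2C)$. Since $\mu(A)\le1$, the square of this number is a lower bound on $K_*(f)$. Take $\epsilon^2=\alpha/(2C')$. ∎

**Proof of Theorem 4.3.** The product $d_1\cdots d_r$ divides a nonzero minor of degree at most $r\le k$. This bounds the denominator of $\theta$ and the number of exceptional values. The rest of part 1 is Lemma B.3(1).

For the pair $(a_P,b_P)$, Lemma B.1 gives $K_*=\mathbb E[w^2c^2]$ and $I_P=\mathbb E[wc^2]$. Hence
$$I_P^2\le K_*\le\|b_P\|_\infty I_P,$$
and $K_*\ge\beta I_P$ if $b_P\ge\beta$. Parts 2 and 3 follow from Proposition B.4. ∎

**Proof of Corollary 4.4.** By Theorem 3.1, $\max_eI_{P_e}(f_n)\to0$ exactly when the multicalibration errors for the density ratios tend to zero. Consider any class satisfying Assumption 4.2. By Proposition B.4 and Lemma B.3(1), vanishing errors for this class force $K_*\to0$ exactly when $a-vb$ lies in its residual space for every $v$. The same statement is trivial for the zero pair. Apply it to each of the two classes, with the moment pairs of the other. ∎

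**Proof of Proposition 4.5.** Let $w$ be a vector whose coordinates form a basis of $\operatorname{span}_j\{\mathbb E[h_j\mid\Phi]\}$. The function
$$p(v)=\min_{|\lambda|=1}\mathbb E\big[(\langle\lambda,w\rangle(m-v))_+\big]$$
is continuous, and it is positive exactly at the unseparated values. These values therefore form an open set, and $p\ge p_0>0$ on $J$.

Fix $v\in J$. The set $\{\mathbb E[g(\Phi)\,w\,(m-v)]:0\le g\le1\}$ is compact and convex. Its support function is at least $p_0|\lambda|$, so it contains the ball of radius $p_0$ about the origin. With $C=\|w\|_\infty/p_0$, some $g$ therefore satisfies
$$\mathbb E[(1+Cg)\,w\,(m-v)]=0.$$
Put $\pi_1=(1+Cg)/(1+C)$ and $v_1=v$, so that $\pi_1\ge\kappa:=1/(1+C)$. With the remaining probability, output $m$ rounded to a grid of mesh $\epsilon$.

All the $\pi_s$ are functions of $\Phi$, so invariance gives
$$\mathbb E[\pi_sr_j(v_s)]=\mathbb E\big[\pi_s\,\mathbb E[h_j\mid\Phi]\,(m-v_s)\big].$$
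This vanishes for $s=1$. For the other components its absolute value is at most $\epsilon\|h_j\|_\infty\mathbb E[\pi_s]$. Thus $K(\pi,h_j)\le\epsilon^2\|h_j\|_\infty^2$, and $\epsilon$ is arbitrary. ∎

**Proof of Corollary 4.6.** If $\rho=M\lambda$ for a polynomial vector $\lambda$, then $q=\Lambda V^{-1}\lambda$. Each $d_i$ then divides $q_i$, so $\theta=1$.

(1) The functions $r_j(v)$ are independent for every $v$, so no value is exceptional. A pair in the span gives a constant $\lambda$, and hence $\theta=1$.

Conversely, assume condition (2). Applying it at two values of $v$ shows that
$$a_P=\sum_j(x_ja_j+y_jb_j),\qquad b_P=\sum_j(x'_ja_j+y'_jb_j)$$
for some scalars. Comparing coefficients in condition (2) gives $y_j-vy'_j=-v(x_j-vx'_j)$ for all $v\in[0,1]$. Hence $y_j=x'_j=0$ and $y'_j=x_j$, so the pair is in the span.

(2) Here $b_j=1$, so $a_j-a_1=r_j(v)-r_1(v)$. The identity $r_P(v)=r_1(v)+(a_P-a_1)-v(b_P-1)$ then provides a polynomial $\lambda$.

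(3) We first show that $\mathcal R(v)$ cannot equal one fixed space for all but finitely many $v\in[0,1]$. Since $1\in\operatorname{span}\mathcal H$, we have $\mathbb E[Y\mid X]-v\in\mathcal R(v)$. A fixed space would therefore contain the constant 1. Then $1=\sum_j\lambda_jr_j(v)$ for some $v\in J$. Assumption 4.2 would give $\kappa\le\mathbb E[\pi_1]\le\|\lambda\|_1\sqrt\delta$ for every $\delta>0$, which is impossible.

Suppose that some $d_i$ has degree $k$. Then $r=k$, and every $k\times k$ minor of $M$ is a constant multiple of $d_i$. These minors determine the column space up to their common scale. So $\mathcal R(v)$ is constant off the roots of $d_i$, which we have excluded. All denominators are therefore at most $k-1$.

Finally, the pairs satisfying condition (2) form a linear space. The map $(a,b)\mapsto(a,a-b)$ embeds it in $\mathcal R(0)\times\mathcal R(1)$. Suppose its dimension is $2k$. Then the map is onto and $\dim\mathcal R(0)=k$. For every $u\in\mathcal R(0)$, the pair $(u,u)$ then satisfies condition (2). This forces $\mathcal R(v)=\mathcal R(0)$ for all $v<1$, which is again excluded. So the dimension is at most $2k-1$, and the normalization $\mathbb E[b_P]=1$ removes one more dimension. ∎

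**Proof of Theorem 4.7.**

*Construction.* Let $X$ be uniform on $[0,1]^2$ under $P_S$, with
$$p_S(y\mid x)=1+(2x_1-1)(y-\tfrac12).$$
The conditional mean is $m=\frac12+\frac{2x_1-1}{12}$. The conditional variance $\sigma^2(x_1)$ is at least $1/24$, because the density is at least $1/2$.

Let $u_0=0$ and $u_j=\cos(2\pi jx_2)$ for $1\le j\le n$. For $a,b\in\mathcal U:=\operatorname{span}\{u_j\}$, define
$$G[a,b]=b+(a-mb)\frac{y-m}{\sigma^2}.$$
This smooth function has moment pair $(a,b)$. Also $\mathbb E[G[a,b]\mid X_1,Y]=0$, since $X_2$ is independent of $(X_1,Y)$ and each $u_j$ has mean zero. Fix a small $\epsilon>0$ and put
$$h_j=1+\epsilon G[u_{j-1}+\tfrac12u_j,\,u_j]\quad(1\le j\le n),\qquad h_{n+1}=n+1-\sum_{j\le n}h_j,\qquad h_P=1+\epsilon G[u_{n-i},0].$$
These are density ratios in $[1/2,3/2]$ that preserve the law of $(X_1,Y)$. The average of $h_1,\dots,h_{n+1}$ is 1, so $P_S$ is the uniform mixture of the environments.

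*The exponent.* Put $t=v-\frac12$ and $z_j=u_{j-1}-tu_j$. Invertible constant column operations turn the residuals into $m-v,z_1,\dots,z_n$. The list
$$m-v,\ z_2,\dots,z_n,\ u_n,\ 1$$
is a basis of the free $\mathbb R[v]$-module on $1,m,u_1,\dots,u_n$. Modulo $z_2,\dots,z_n$, we have $u_j\equiv t^{n-j}u_n$ for $j\ge1$, and so $z_1\equiv-t^nu_n$. The Smith form is therefore $\operatorname{diag}(1,\dots,1,t^n)$ followed by one zero row.

The target residual is $(m-v)+\epsilon u_{n-i}$. Its coordinate on the zero row vanishes. Its coordinate on $u_n$ is $\epsilon t^i$ if $i<n$, and zero if $i=n$. Thus $\theta=i/n$.

The only exceptional value is $1/2$, and $m$ has range $[5/12,7/12]$. Proposition 4.5 applies with $\Phi=X_1$ and $J=[0.45,0.55]$. Since $b_P=1$, Theorem 4.3 gives $\omega(\alpha)=\Theta(\alpha^{i/n})$.

*Exact multicalibration for $i=0$.* An exactly multicalibrated $f$ satisfies $\mathbb E[m-f\mid f]=0$ and
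$$\mathbb E[u_{j-1}\mid f]=(f-\tfrac12)\,\mathbb E[u_j\mid f]\qquad(1\le j\le n).$$
Induction from $u_0=0$ gives $\mathbb E[u_n\mid f]=0$ off the event $\{f=1/2\}$. On that event $\mathbb E[u_n\mid f]$ is constant, and $\mathbb E[u_n]=0$. So $\mathbb E[u_n\mid f]=0$ almost surely, and Lemma B.1 gives $I_P(f)=0$.

*Dimension $2k-2$.* Instead take $h_j=1+\epsilon G[u_j,0]$ for $j\le n$, with $h_{n+1}$ defined as before. No value is exceptional, and Proposition 4.5 again gives slack. By Corollary 4.6(2), the target with ratio $1+G[a,b]$ is controlled for all small $a,b\in\mathcal U$. The moment pairs $(m+a,1+b)$ have affine dimension $2n=2k-2$. ∎

## C Limitations

All results concern population quantities and unrestricted predictors. A restricted model class can extrapolate further, as in [16]. Theorem 3.5 is a characterization and does not provide an efficient algorithm. The explicit criterion in Section 4 is limited to scalar labels, squared loss and finite classes. Its necessity and the matching lower bounds are proved only under Assumption 4.2, and the constants in the rates depend on the instance. Without that assumption, the upper bounds and the exact formula of Theorem 3.5 still hold.
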